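# A Sharp Conditional Lower Bound for the Conformation Problem of Some Two-Component Lennard-Jones Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effort needed to minimize the Lennard-Jones energy of an unbranched molecule over its $K$ torsion angles, with unit bonds and tetrahedral bond angles. We construct an open set of force fields with only two atom types for which this task is hard even when an error proportional to $K$ is allowed. For each of these force fields, a 3-SAT formula with $M$ clauses is encoded in a chain with $M^{3/2+o(1)}$ torsion angles, and satisfiability is detected by a constant gap in the minimum energy per atom. Hence no algorithm attains this accuracy in time $\exp(O(K^\theta))$ with $\theta<2/3$, unless 3-SAT can be decided in time $\exp(O(M^{\theta'}))$ with $\theta'<1$. A complementary upper bound shows that the exponent $2/3$ cannot be raised for such chains. All torsion angles are free and no interaction is truncated. The coefficients are designed for the proof and are not fitted to real atoms.

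**Keywords:** Molecular Conformations, Torsion Angles, Lennard-Jones Potential, Hardness of Approximation, Spatial Codes

## 1. Introduction

Once bond lengths and bond angles are fixed, the shape of a chain molecule is determined by its torsion angles. Maranas and Floudas [13] proposed a branch and bound method that minimizes the non-bonded energy over $K$ such angles to within a tolerance $\epsilon$. Given a valid convexifying parameter $\alpha$, their worst-case iteration count is $\exp(O(K\log(K\alpha/\epsilon)))$. Their best-case count is essentially linear in $K$, and they reported behavior nearer to the best case. This raises the question of how far any method could lower the worst case.

General hardness results for nonconvex optimization do not answer this question. As is stressed in [13], the coefficients of a force field belong to types of interaction and are the same in every molecule. For an unbranched chain with fixed geometry, the only input is therefore the sequence of atom types.

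Ngo and Marks [16] proved NP-hardness for a chain model whose energy terms are supplied with the instance. More is known on lattices. Unger and Moult [20] gave an early hardness proof, and the two-letter HP model was shown to be NP-complete in [3, 5]. Fu and Wang [8] solved that model on the cubic lattice in time $\exp(O(N^{2/3}\log N))$ for $N$ monomers.

The work closest to ours is that of Nayak, Sinclair and Zwick [15]. Using randomized reductions, they proved hardness of approximation for string folding on the cubic lattice, with contact energies and a finite alphabet. We borrow their idea of combining a gap problem with a *spatial code*, that is, a code whose words match poorly however they are placed in space. For untruncated power laws, Navarro and Emmerich [14] prove hardness when the admissible sites are part of the input. Two-letter Lennard-Jones chains have served as test problems since [19], but we know of no published hardness result for them.

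The main result of this paper is a lower bound in continuous space, for certain fixed force fields with two atom types. It holds at a constant error per atom, and its exponent is sharp. The reduction itself is unconditional. To obtain a bound on running time we use the following assumption.

**Hypothesis (H):** *There is no $\theta<1$ for which 3-SAT formulas with $M$ clauses can be decided deterministically in time $\exp(O(M^\theta))$.*

This is much weaker than the Exponential Time Hypothesis [11]. The distinction matters, because a recent preprint [21] announces a refutation of the counting version of that hypothesis. The saving in the exponent stated in its Proposition 14 is a power of a logarithm, which is compatible with (H).

In our construction each edge of a graph becomes a long stretch of the molecule. The force field favors straight bundles of three stretches, and the atom sequences fit together when the three edges form a triangle. Low energy is then possible only if nearly all edges can be partitioned into triangles.

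## 2. Problem Discussion

The problem considered is the following:

*For a fixed force field, given the sequence of atom types of a chain, compute its global minimum energy to within $\epsilon$.*

The model is that of [13], specialized as follows.

1. The atoms $x_1,\dots,x_N\in\mathbb R^3$ form an unbranched chain.
2. The bond vectors $b_i=x_{i+1}-x_i$ satisfy $|b_i|=1$ and $b_i\cdot b_{i+1}=1/3$. All bond angles are therefore tetrahedral.
3. All $K=N-3$ torsion angles range over $[0,2\pi]$.
4. The coefficients $A_{ij}$ and $B_{ij}>0$ depend only on the types of atoms $i$ and $j$.

With $r_{ij}=|x_i-x_j|$, the energy is

$$V=\sum_{j-i\ge3}\left(\frac{B_{ij}}{r_{ij}^{12}}-\frac{A_{ij}}{r_{ij}^{6}}\right).$$

Let $U$ be the same sum over all pairs $i<j$. The difference $U-V$ does not depend on the conformation and is easily computed from the sequence, so we work with $U$. The minima are denoted by $V^*$ and $U^*$.

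In Sections 3 to 7, the letter $C$ denotes absolute constants.

## 3. The Force Field

There are two atom types, X and Y. For a small rational $\rho>0$, to be fixed in Section 8, put

$$v_{XY}(r)=\left(\frac\rho r\right)^{12}-2\left(\frac\rho r\right)^{6},\qquad v_{YY}(r)=512\left(\frac\rho r\right)^{12},\qquad v_{XX}(r)=\frac{1}{100\,r^{12}}. \tag{1}$$

We first record a form of the standard stability estimate [18]. For a set of $N$ distinct points, let $R=\sum_{i<j}r_{ij}^{-12}$. Let $P(\sigma)$ be the sum of the squared occupation numbers of the cells of a cubic grid of side $\sigma$.

**Property 1:** *Let $t\ge\sigma>0$.*

*(a) $P(\sigma)\le N+C\sigma^{12}R$.*

*(b) $\sum_{r_{ij}\ge t}r_{ij}^{-6}\le C(\sigma t)^{-3}P(\sigma)$.*

*(c) If all $B_{ij}\ge B_0>0$ and all $|A_{ij}|\le A_0$, then $U\ge\frac12\sum B_{ij}r_{ij}^{-12}-C(A_0^2/B_0)N$.*

**Proof:** Two points in one cell contribute at least $(\sqrt3\sigma)^{-12}$ to $R$. This gives (a).

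By Cauchy–Schwarz, at most $P(\sigma)$ ordered pairs have cell indices differing by a given $z\in\mathbb Z^3$. Summing $\max(t,\sigma(|z|_\infty-1))^{-6}$ over $z$ gives (b).

For $r<\sigma$ we have $r^{-6}\le\sigma^6r^{-12}$. Together with (a), and (b) at $t=\sigma$, this yields $\sum r_{ij}^{-6}\le C(\sigma^{-6}N+\sigma^6R)$. Choosing $\sigma^6=B_0/(2CA_0)$ gives (c). $\square$

Let $d_j$ be the distance between atoms $j$ bonds apart in the planar zigzag. Then $d_j^2=2j^2/3$ for even $j$, and $d_j^2=(2j^2+1)/3$ for odd $j$. The next fact is known [2], and we include a short proof.

**Property 2:** *In every conformation, atoms $j$ bonds apart are at distance at most $d_j$.*

**Proof:** For even $j$, group the bonds in consecutive pairs and use the triangle inequality. The case $j=1$ is trivial.

Let $j=2l+1\ge3$, and number the bonds from 1 to $j$. Put $\phi=\arccos(1/3)$ and fix a unit vector $\omega$. Let $\phi_i$ be the smaller of $\phi$ and the angle between $b_i$ and $\omega$. Then $\phi_i+\phi_{i+1}\ge\phi$.

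Omit one odd index, pair the remaining indices consecutively, and average over the omitted index. This shows that the mean $\bar\phi$ over odd indices and the mean over even indices have sum at least $\phi$. The cosine is concave and decreasing on $[0,\phi]$, so

$$\sum_i b_i\cdot\omega\le(l+1)\cos\bar\phi+l\cos(\phi-\bar\phi).$$

The right side is a projection of the end-to-end vector of the zigzag, and so is at most $d_j$. $\square$

**Remark:** Put $S=\sum_{j\ge1}d_j^{-12}$. Then

$$S-1\le\sum_{j\ge2}j\,d_j^{-12}\le(3/2)^6\sum_{j\ge2}j^{-11}<0.01. \tag{2}$$

Consider next a group consisting of one X atom and any number of Y atoms. Call a Y atom of the group *bound* if its distance from the X atom is less than $2^{1/6}\rho$. Let $F$ be the energy of the group plus $3/4$ for each of its Y atoms.

**Property 3:** *Always $F\ge-13/34$. Unless exactly two atoms are bound, $F\ge-1/4$.*

**Proof:** Scale so that $\rho=1$, and put the X atom at the origin. Apart from YY repulsion, a Y atom at distance $r$ contributes $(z-1)^2-1/4$, where $z=r^{-6}$. This is nonnegative for unbound atoms, so they may be discarded. Let $j$ atoms remain. The case $j\le1$ is clear.

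Let $j\ge3$. Since $\sum_{i<l}|y_i-y_l|^2\le j\sum_i|y_i|^2$, the mean squared distance between the Y atoms is at most $3\cdot2^{1/3}$. Jensen's inequality gives

$$F\ge-\frac j4+\frac{512}{4\cdot 3^6}\binom j2\ge\frac{j(j-4)}{12}\ge-\frac14 .$$

For $j=2$ we have

$$F\ge(z_1-1)^2+(z_2-1)^2-\tfrac12+512(r_1+r_2)^{-12}.$$

If some $z_i<7/13$, this exceeds $(6/13)^2-1/2>-13/34$. On the region where both $z_i\ge7/13$, it is convex and symmetric in $(r_1,r_2)$. There it is at least the minimum of $2(z-1)^2-1/2+z^2/8$, which is $-13/34$, attained at $z=16/17$. $\square$

**Remark:** Equality holds for the straight arrangement Y–X–Y with spacing $r_0=(17/16)^{1/6}\rho$. Its energy is $-32/17$. Our reference energy per X atom is

$$E_0=-\frac{32}{17}+\frac S{100}.$$

## 4. Construction of the Molecule

We use Dinur's nearly linear PCP theorem [6], combined with the bounded-occurrence reduction of [17], in the following form. There are constants $g\ge2$ and $\eta>0$, and a polynomial-time map taking a 3-SAT formula with $M$ clauses to one with $M'\le M(\log M)^{O(1)}$ clauses, such that:

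- each clause has at most three literals, on distinct variables;
- each variable occurs at most $g$ times;
- satisfiable formulas remain satisfiable;
- if the original formula is unsatisfiable, every assignment violates at least $\eta M'$ of the new clauses.

The next property is a gap version of the torus construction of Holyer [10] and Colbourn [4].

**Property 4:** *There is an absolute constant $\gamma\in(0,1)$ for which a formula can be transformed in polynomial time into a tripartite multigraph $G$ with $n=O(M')$ edges and degrees at most 18, as follows. Each vertex has equally many edges to the two other vertex classes. If the formula is satisfiable, the edges can be partitioned into triangles. Otherwise, any family of edge-disjoint triangles covers at most $(1-\gamma)n$ edges.*

**Proof:** For each variable take the triangulated torus on $\mathbb Z_{3g}^2$, with edge directions $(1,0)$, $(0,1)$ and $(1,1)$. Vertex $(i,j)$ has class $i+j \bmod 3$. The only triangles are the faces. They are of two kinds, *up* and *down*, and each edge lies in one face of each kind.

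For the $l$-th occurrence of the variable, mark a face in the unit square with lower left corner $(3l,0)$. Mark the up face for a positive literal and the down face for a negative one. Vertices of different marked faces are distinct and nonadjacent.

For each clause, identify the vertices of its marked faces class by class, keeping parallel edges. Then delete one copy of each of the three sides. The resulting graph has $n\le81g^2M'$ edges and satisfies the degree conditions.

Given a satisfying assignment, take the up faces of the true variables and the down faces of the false ones. In each clause, discard the marked face of one true literal. This partitions the edges.

Conversely, take any family of edge-disjoint triangles. Call an edge *ordinary* if it is not a side of a marked face. An ordinary edge has no parallel copy, and one of its ends lies in no marked face. Two marked vertices adjacent in $G$ belong to the same clause. Hence the only triangles that can contain an ordinary edge are its two faces.

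Suppose that all ordinary edges of a torus are covered. Then exactly one of the two faces at each such edge is used. The unmarked faces are connected across ordinary edges, because a marked face can be bypassed around one of its vertices. So the used unmarked faces are exactly the up faces or exactly the down faces. This assigns a truth value to the variable.

A false literal then consumes one copy of each side of its clause triangle. There is one copy fewer than there are literals. A clause whose variables all receive values is therefore satisfied. Each uncovered ordinary edge affects at most $g$ clauses, so an unsatisfiable formula leaves at least $\eta M'/g$ edges uncovered. Take $\gamma=\eta/(81g^3)$. $\square$

Direct each edge from class $c$ to class $c+1 \bmod 3$, and call $c$ the class of the edge. The molecule is built in four steps.

**STEP 1 - Sizes.** Put
$$D=\lceil1/\rho\rceil,\qquad k=2D\lceil\sqrt n\,\rceil,\qquad m_0=\lceil4k/\rho\rceil,\qquad m=24m_0+2.$$

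**STEP 2 - Bits.** For each vertex $p$ of class $c$, choose a bit $w(p,i)$ for each $1\le i\le m/2$ with $i\equiv2c \pmod 6$. The choice is specified in Section 6.

**STEP 3 - Coding regions.** Each edge $(p,q)$ of class $c$ receives $m$ consecutive atoms, at *levels* $1,\dots,m$. Levels $2i-1$ and $2i$ form *dimer* $i$. Both atoms of dimer $i$ have type X if the following indicator is 1, and type Y if it is 0:

$$\begin{cases}w(p,i),& i\equiv2c \pmod 6,\\ 1,& i\equiv2c+1 \pmod 6,\\ 1-w(q,i),& i\equiv2c+2 \pmod 6,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

**STEP 4 - Assembly.** Extend each coding region by $36k+13$ atoms at each end, and call the result a *thread*. Number the threads so that class 2 comes first, then class 0, then class 1. Join consecutive threads by connectors of nine atoms, traversing odd threads forward and even threads backward. The atoms added in this step are called *auxiliary* and have type Y.

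Every vertex has equal in-degree and out-degree, so each level contains exactly $n/3$ atoms of type X. Let $n_X$ be the number of X atoms and $N_a$ the number of auxiliary atoms. For $\rho\le1/4$,

$$N=3n_X+N_a,\qquad N_a\le\rho N,\qquad n_X\ge N/4. \tag{4}$$

For fixed $\rho$ we have $N=O(n^{3/2})$. This is the volume needed to wire a general bounded-degree network in space, as found by Kolmogorov and Barzdin [12].

## 5. A Low Energy Conformation

We use the following result of Alon, Chung and Graham [1]. Every permutation of the vertices of a $k\times k$ grid can be carried out in $3k$ rounds, each consisting of swaps along vertex-disjoint edges.

**Property 5:** *Let $\rho$ be sufficiently small. If the edges of $G$ can be partitioned into triangles, then $U^*\le E_0n_X+C\rho N$ for every choice of bits.*

**Proof:** We first place the chain on a lattice, allowing only the three threads of a triangle to overlap. We then separate these threads slightly.

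*Lattice placement.* Let $(x,y,z)\in\mathbb Z^3$ represent the point $(\sqrt2x,\sqrt2y,z)/\sqrt3$. A path that alternates $x$-steps $(\pm1,0,1)$ and $y$-steps $(0,\pm1,1)$ has the correct bond lengths and angles. All threads will be such paths. They start at the same height and rise with increasing level.

Call the horizontal positions $(6i,6j)$, $0\le i,j<k$, *stations*. A round consists of six pairs of steps, each an $x$-step followed by a $y$-step. In a round a thread does one of two things.

- It waits, using the signs $+,-,+,-,+,-$ in both coordinates.
- It moves to an adjacent station. It uses a constant sign $\tau$ in the coordinate of motion, and the signs $\tau\cdot(+,+,-,+,-,-)$ in the other.

A thread stays within horizontal sup-distance 2 of its station or grid edge. Threads using vertex-disjoint stations or edges therefore never meet. Two swapping threads agree in the coordinate of motion only at the midpoint, where their sideways displacements are opposite and nonzero. So they do not meet either.

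The threads follow this schedule.

1. Each takes a positive $y$-step to its own station. Thread $2j+1$ is placed at displacement $(6,0)$ from thread $2j$.
2. In $3k$ rounds, the threads of each triangle reach three consecutive stations of a row. The middle stations lie on a subgrid whose spacing is $D$ stations.
3. In one round, the two outer threads of each triangle move to the middle station.
4. All threads take $m$ steps, alternately $(1,0,1)$ and $(0,1,1)$. The starting atoms of these steps form the coding regions. The grid of stations is translated along with the threads.
5. In one round, each triangle separates again.
6. In $3k$ rounds, thread $2j$ is brought to displacement $(6,0)$ from thread $2j-1$.

This uses exactly $36k+13$ atoms on each side of a coding region.

An upper connector takes the steps
$$(1,0,1),\ (0,1,1),\ (1,0,1),\ (0,-1,1),\ (1,0,1),$$
followed by the same five steps with the last coordinate negated. A lower connector takes these two halves in the opposite order. Each connector has displacement $(6,0,0)$ and correct bond angles, including those at its ends. Its nine inner atoms are distinct and meet no thread and no other connector.

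*Separation.* Let $a$ and $b$ be the unit vectors represented by $(1,0,1)$ and $(0,1,1)$, and let $\nu$ be a unit normal to both. Choose a small rotation $\Theta$ about $a$ such that

$$\Theta^{\pm1}b-b=\pm r_0\nu+e,\qquad e\perp\nu,\qquad |e|=O(\rho^2).$$

In a succession of bonds $a,b,a$, replacing $b$ by $\Theta^{\pm1}b$ preserves all lengths and angles. It only translates the part of the chain that follows.

Every connector contains such a succession. Use $\Theta b$ in the two connectors where the class changes. The threads of classes 2, 0 and 1 then have offsets $0$, $r_0$ and $2r_0$ along $\nu$. At the first dimer the X atoms belong to class 0, which is in the middle.

By (3), exactly one thread of a triangle carries X at each level. Between consecutive odd dimers this role passes once, from class $c$ to class $c+1$. At the $b$-bond where it passes, use $\Theta b$ on one of these two threads and $\Theta^{-1}b$ on the other, so that they exchange their offsets along $\nu$. The X atom then always lies in the middle.

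After six exchanges the offsets along $\nu$ are restored, and each thread has gained $4e$. All threads thus leave their coding regions with the same extra translation $4m_0e$. The upper part of the construction is translated as a whole, and the chain remains valid.

*Energy.* Each atom has been displaced by $f+jr_0\nu+O(\rho^2)$, with $j\in\{0,1,2\}$. Here $f$ depends only on the lattice height and changes by $O(\rho^2)$ per step. Atoms that shared a lattice point have different $j$. Hence all distances are at least $\rho/2$. The contributions to $U$ are bounded as follows.

- The three atoms of a triangle at one level have energy $-32/17+O(\rho)$.
- Atoms of one triangle that are $j\ge1$ levels apart are at distance $d_j(1+O(\rho))$. Such pairs contribute at most $S/100+O(\rho)$ per X atom.
- Consider coding atoms of different triangles, $j$ levels apart, whose stations differ by the vector $u$. Their distance is at least $(|u|+j)/C$. Such pairs contribute at most $CD^{-11}$ per atom.
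- Each interaction of an auxiliary atom is at most $512(\rho/r)^{12}$. Since all distances are at least $\rho/2$, these sum to at most $C$ per auxiliary atom.

The claim now follows from (4). $\square$

## 6. Selection of the Bits

We must also prevent unrelated parts of the chain from fitting together.

**Definition 1:** A *strand* is a sequence of consecutive atoms of one coding region, read in either direction. A *triple* consists of three disjoint strands of equal length. It is *complementary* if exactly one of its three atoms at each position has type X. It is *planned* if its strands belong to the edges of a triangle of $G$, and its three atoms at each position have equal levels.

**Property 6:** *There is an absolute $c_0>0$ with the following property. For independent uniform bits, any $t$ disjoint unplanned triples of length $L\ge25$ are all complementary with probability at most $e^{-c_0Lt}$.*

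**Proof:** We first show that a triple of length 25 which is complementary for all bits is planned. In such a triple, an indicator $w(p,i)$ at some position must be accompanied there by $1-w(p,i)$, and conversely.

Let the first strand belong to $(p,q)$. It contains two complete dimers that depend on $p$, and two that depend on $q$. So one of the other strands belongs to an edge $(p',p)$, and one belongs to an edge $(q,q')$. These are different strands, because their classes differ.

The correspondence of levels between two strands has the form $h\mapsto\pm h+\text{const}$. Between the first strand and either of the others, it maps two different dimers to themselves. It is therefore the identity. Finally, the strand of $(p',p)$ contains an indicator $w(p',i)$, which only the strand of $(q,q')$ can cancel. Hence $p'=q'$, and the triple is planned.

Now cut the given triples into $t\lfloor L/25\rfloor$ triples of length 25. None of these is planned, since a planned piece would make the whole triple planned. Each depends on at most 75 bits, so it fails to be complementary with probability at least $2^{-75}$. Each bit affects at most 36 atoms. A fixed fraction of the pieces therefore depend on disjoint sets of bits, and the claim follows. $\square$

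**Definition 2:** In a conformation, an X atom is *crowded* if another X atom lies within distance $1/2$. A *cable* is a complementary triple of length $L$ such that, at each position, the X atom is not crowded and the two Y atoms lie within $1/4$ of it.

The following spatial code property is proved by a local argument, which allows the bits to be found deterministically.

**Property 7:** *For each $\delta>0$ there is an $L$, depending only on $\delta$, such that the following holds for all large $N$. With probability at least $1/2$ over uniform bits, no conformation contains $\delta N/L$ or more disjoint unplanned cables. Bits with this property can be found deterministically in time $\exp(O(\log^4N))$.*

**Proof:** Put $\lambda=\lceil\log_2N\rceil$ and $\ell=L\lambda$. Cut the chain into *segments* of $\ell$ atoms, and cut each segment into *blocks* of $L$ atoms. The last segment and block may be shorter. The *anchor* of a segment is its first atom. The *heads* of a cable are the first atoms of its three strands.

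*Localization.* Suppose that a conformation contains at least $\delta N/L$ disjoint unplanned cables. The anchors of the segments containing the heads of one cable lie within $2\ell$ of each other. A randomly shifted grid of cubes of side $12\ell$ keeps them in one cube with probability at least $1/2$. Fix a shift that does so for at least half of the cables, and assign each such cable to its cube.

There are at most $2N/\ell$ segments, each anchored in one cube. So for some $J\ge1$, some cube receives at least $\delta J\lambda/4$ cables whose heads occupy exactly $J$ segments. Uncrowded X atoms are more than $1/2$ apart, which gives $J\le C\ell^3$.

*Description.* Divide this cube and its surroundings into cells of side $L$, indexed from a corner of the cube. The triples assigned to the cube are determined by the following data.

1. The $J$ segments. There are at most $N^J\le2^{J\lambda}$ choices.
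2. The cell of the first atom of each of their blocks. There are at most $(12\lambda)^3$ choices for the first block of a segment, and 27 for each later block.
3. The heads in each block, with the directions of their strands. Since the strands are disjoint and have length $L$, a block contains at most one head for each direction. This gives at most $(L+1)^2$ choices per block.
4. For each head, the other two heads of its cable. The cells of their blocks differ from the cell of its own block by at most 2 in each index. At most $CL^3$ heads satisfy this condition, so two ranks of size at most $CL^3$ identify them.

There are thus at most $L^{CJ\lambda}$ possible descriptions of size $J$. They can be listed without reference to the bits or to a conformation. Retain those with $J\le C\ell^3$ that decode to at least $\delta J\lambda/4$ disjoint unplanned triples. Call a retained description *realized* if all its triples are complementary. It suffices to find bits that realize no description.

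*Choice of bits.* Choose $L\ge25$ so that $L^Ce^{-c_0L\delta/4}\le1/3$. By Property 6, the expected number of realized descriptions is at most $\sum_{J\ge1}3^{-J\lambda}\le1/2$. This proves the first assertion.

There are $\exp(O(\log^4N))$ descriptions, and each involves $O(\log^4N)$ bits. Conditional expectations can therefore be computed by enumeration. Fix the bits one at a time without increasing the expectation. At the end, no description is realized. $\square$

## 7. Lower Bound on the Potential Energy

Consider any conformation of finite energy. Assign each Y atom to a nearest X atom, forming groups as in Property 3.

**Definition 3:** If a group has exactly two bound atoms, these and its X atom form a *trimer*. Two trimers are *adjacent* if a bond joins them. A trimer is *exposed* if it contains an end of the chain, or an atom bonded to an atom outside all trimers. An unexposed trimer is *regular* if it has exactly two adjacent trimers, and *branched* if it has more.

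A trimer has diameter less than $4\rho$, whereas the two neighbors of an atom are $\sqrt{8/3}$ apart. For small $\rho$, every unexposed trimer is therefore regular or branched.

Let $n_r$, $n_b$ and $n_e$ count the regular, branched and exposed trimers. Let $n_1$ count the X atoms outside trimers, and $n_c$ the crowded X atoms. The number of *defects* is

$$\Delta=n_1+n_b+n_e+n_c.$$

Each atom of a regular trimer has one neighbor in each adjacent trimer. The regular trimers cannot form a cycle, since its atoms would be closed under bonding and would include no end of the chain. They therefore form paths, which we call *runs*. Three subchains travel together along each run. Each run has two adjacencies to trimers that are not regular, and each trimer has at most six adjacencies. Hence there are at most $3(n_b+n_e)$ runs.

**Property 8:** *For sufficiently small $\rho$, every conformation with $U\le0$ satisfies*

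$$U\ge E_0n_X+\frac{\Delta}{250}-C\rho N.$$

**Proof:** Let $R_X$ be the sum of $r^{-12}$ over XX pairs. Property 1(c), with $A_0=2\rho^6$ and $B_0=\rho^{12}$, gives

$$\rho^{12}R\le CN,\qquad R_X\le CN. \tag{5}$$

*Attraction between groups.* Put $t=\rho^{2/3}$. By Property 1(a,b) with $\sigma=\rho$, the XY pairs at distance at least $t$ have total attraction at most $C(\rho/t)^3N=C\rho N$.

Suppose that a Y atom lies within $t$ of an X atom outside its group. Then this X atom lies within $2t$ of another X atom. By (5), the set $Z$ of such X atoms has at most $Ct^{12}N$ elements. Property 1(a) gives $P(t)\le Ct^{12}N$ for $Z$, and $P(t)\le C(t/\rho)^{12}N$ for the set of all atoms. By Cauchy–Schwarz, there are at most $Ct^{12}\rho^{-6}N=C\rho^2N$ such XY pairs. Each has energy at least $-1$.

The YY terms between groups are positive, and there are $2n_X+N_a$ atoms of type Y. Since $13/34-1/4>1/8$, Property 3 and (4) give

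$$U\ge-\frac{32}{17}n_X+\frac{n_1}8+\frac{R_X}{100}-C\rho N. \tag{6}$$

*Repulsion between X atoms.* There are at least $n_r+\frac32n_b$ adjacent pairs of trimers. Each contributes at least $(1+4\rho)^{-12}$ to $R_X$.

A run of $l$ trimers contains at least $l-j$ pairs that are $j\ge2$ places apart. These pairs are not adjacent. By Property 2, each contributes at least $(1+4\rho)^{-12}d_j^{-12}$.

Finally, a pair at distance at most $1/2$ contributes at least 4096, of which at most 1 has been counted so far. Using (2) and the bound on the number of runs, we obtain

$$R_X\ge Sn_r+\tfrac32n_b-0.03(n_b+n_e)+n_c-C\rho N.$$

Substituting $n_r=n_X-n_1-n_b-n_e$ gives

$$R_X\ge Sn_X+0.4(n_b+n_e+n_c)-1.01n_1-1.5n_e-C\rho N.$$

Exactly $3n_1+N_a$ atoms lie outside trimers, so $n_e\le6n_1+2N_a+2$. Use this in the term $-1.5n_e$, and insert the result in (6). The coefficient of $n_b+n_e+n_c$ is $1/250$. The coefficient of $n_1$ is at least $1/8-0.1001>1/250$. $\square$

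**Remark:** The small atoms enforce the formation of trimers. The repulsion between X atoms then penalizes every place where three subchains change partners. This is why two atom types suffice.

Take $L$ from Property 7 with $\delta=\gamma/8$, and put $\delta_0=\gamma/(64L)$. Neither constant depends on $\rho$.

**Property 9:** *Let the formula be unsatisfiable, let the bits be as in Property 7, and let $\rho\le\delta_0$. Then every conformation of finite energy has $\Delta>\delta_0N$.*

**Proof:** Suppose that $\Delta\le\delta_0N$. Delete from the runs all trimers that contain a crowded or auxiliary atom. At most $3\Delta+N_a$ paths remain. Cut these into pieces of $L$ trimers, leaving fewer than $L$ trimers over in each path. The pieces are disjoint cables. The number of X atoms outside them is at most

$$4L(\Delta+N_a)\le8L\delta_0N=\gamma N/8\le\gamma n_X/2.$$

At each level, the planned cables give edge-disjoint triangles of $G$. By Property 4, they contain at most $(1-\gamma)n_X$ atoms of type X in total. There are therefore at least $\gamma n_X/(2L)\ge\gamma N/(8L)$ unplanned cables. This contradicts Property 7. $\square$

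## 8. Bounds on the Total Computational Effort

**Theorem 1:** *There are $\epsilon_0>0$ and a nonempty open set of two-type Lennard-Jones force fields, with all six coefficients positive, such that the following holds for each rational force field in the set. Given a 3-SAT formula with $M$ clauses, one can compute a chain of $N\le M^{3/2}(\log M)^{O(1)}$ atoms and a rational number $T$ such that*

- *$V^*\le T$ if the formula is satisfiable;*
- *$V^*\ge T+3\epsilon_0N$ if it is not.*

*The computation takes deterministic time $\exp(O(\log^4M))$. It can also be done in randomized polynomial time, with the first implication always valid and the second valid with probability at least $1/2$.*

**Proof:** By padding, we may assume that $N$ is large. Begin with the force field (1). Fix a rational $\rho\le\delta_0$ so small that Properties 5 and 8 apply and their error terms are at most $\delta_0N/1000$.

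For a satisfiable formula, Property 5 gives
$$U^*\le E_0n_X+\delta_0N/1000.$$
For an unsatisfiable formula, Properties 8 and 9 give
$$U^*\ge E_0n_X+3\delta_0N/1000.$$
Conformations with $U>0$ need no separate treatment, because the right side is negative. With $\epsilon_0=\delta_0/3000$, the gap is $6\epsilon_0N$. The size and time bounds follow from Section 4 and Property 7.

It remains to vary the coefficients. For each chain, $U^*/N$ is an infimum of linear functions of the six coefficients, so it is concave. On a small ball around (1), it is bounded below by Property 1(c) and above by the energy per atom of the zigzag. Both bounds are independent of the chain. These concave functions therefore have a common Lipschitz constant on the ball of half the radius.

In some neighborhood of (1), every $U^*$ thus changes by at most $\epsilon_0N$. A gap of $4\epsilon_0N$ remains, which leaves room to choose a rational threshold. Subtract the constant $U-V$ to obtain $T$. The part of the neighborhood where all coefficients are positive is the required open set. $\square$

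**Theorem 2:** *Fix a force field as in Theorem 1. Under (H), no deterministic algorithm computes $V^*$ to within $\epsilon_0K$ for all chains in time $\exp(O(K^\theta))$ with $\theta<2/3$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no deterministic algorithm does so in polynomial time.*

**Proof:** Such an approximation distinguishes the two cases of Theorem 1. For $0<\theta<2/3$, it would decide 3-SAT in time $\exp(M^{3\theta/2}(\log M)^{O(1)})$, contrary to (H). A polynomial algorithm, combined with the randomized construction, would put 3-SAT in coRP. This implies $\mathrm{NP}=\mathrm{ZPP}$. $\square$

**Remark:** Under (H), consider any $\epsilon$-convergent method for these chains whose work per iteration is polynomial. Its worst-case iteration count is not $\exp(O(K^\theta))$ for any $\theta<2/3$, whatever underestimators and branching rules it uses. In particular, the best-case count of [13] cannot be made a guarantee. Note also that with a single atom type there is only one chain of each length, so the sequence could carry no information.

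The next statement is included to show that Theorem 2 has the right exponent. Its proof combines known devices and is given in the Appendix.

**Theorem 3:** *Fix any rational Lennard-Jones force field with finitely many types and all $B_{ij}>0$. For the chains of Section 2 and $0<\epsilon\le1$, the value $V^*$ can be computed to within $\epsilon$ in deterministic time $\exp(O(N^{2/3}\log^6(N/\epsilon)))$.*

## 9. Summary and Conclusions

We have constructed fixed Lennard-Jones force fields with two atom types for which the conformation problem of an unbranched tetrahedral chain is hard at a constant error per atom. Under (H), the infimum of the exponents $\theta$ for which time $\exp(O(K^\theta))$ suffices is exactly $2/3$. This holds at every tolerance between an inverse polynomial in $K$ and $\epsilon_0K$, so relaxing the tolerance over this whole range does not lower the exponent.

The result concerns worst-case sequences and designed force fields. The Y atoms are very small, the coefficients do not obey the usual mixing rules, and we have not estimated $\rho$ or $\epsilon_0$. We do not know whether the same bound holds for chemically fitted coefficients such as those tabulated in [13].

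## Appendix

We prove Theorem 3 by sweeping a plane through the molecule. The argument combines the separator idea of [8] with Falconer's slicing estimate [7] and multipole moments [9]. Constants may now depend on the force field. Put $\Lambda=\log(N/\epsilon)$.

### A.1. Rounding

Let $h$ be a power of two comparable to a sufficiently small constant times $\epsilon N^{-6}$. A *grid chain* is a sequence of $N$ distinct points of $h\mathbb Z^3\cap[-2N,2N]^3$ whose first- and second-neighbor distances are correct to within $2h$.

A grid chain can be repaired to an exact conformation. Choose the exact bonds successively, each as close in direction to the grid bond as the angle constraint permits. The angular error grows by $O(h)$ per bond, so no atom moves by more than $O(N^2h)$.

The zigzag shows that $U^*\le O(N)$. By Property 1, any point set with $U\le O(N)$ has $R=O(N)$. It therefore has $P(1)=O(N)$, and all its distances are $\Omega(N^{-1/12})$. Moving its atoms by $O(N^2h)$ changes $U$ by $O(N^{4+13/12}h)\le\epsilon/4$. This estimate applies both to rounding an optimum and to repairing a grid chain of low energy.

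### A.2. Choice of the Sweep Direction

Take a set of at most $N$ points with $P(1)=O(N)$. For a unit vector $\omega$, let $W(\omega)$ be the largest number of points in a slab of thickness 1 orthogonal to $\omega$. We claim that the mean of $W$ over the sphere is $O(N^{2/3})$.

Place a fixed smooth radial bump, positive exactly on the open unit ball, at each point. Let $f$ be the sum of these bumps. Then $\|f\|_1=O(N)$ and $\|f\|_2^2=O(N)$. The number of points in a slab is at most a constant times the integral of $f$ over its middle plane. Fourier inversion gives $W(\omega)\le C\int_{\mathbb R}|\hat f(\tau\omega)|\,d\tau$. The mean of $W$ is therefore at most

$$C\int_{\mathbb R^3}\frac{|\hat f(\xi)|}{|\xi|^2}\,d\xi\le C\left(\kappa\|f\|_1+\kappa^{-1/2}\|f\|_2\right),$$

where the integral has been split at $|\xi|=\kappa$. Taking $\kappa=N^{-1/3}$ proves the claim.

Fix an optimal conformation. There are $O(\Lambda)$ scales $\sigma=2^jh\le N$. For $\sigma\le1$, apply the claim to the atoms themselves. For $\sigma>1$, apply it to a maximal $\sigma$-separated subset, scaled by $1/\sigma$. Some direction makes the sum of the resulting values $W$ equal to $O(N^{2/3}\Lambda)$.

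Rotate this direction to the vertical, put the first atom at the origin, and round. Call the result the *reference chain*. For every height $z$, consider the dyadic cubes of side $\sigma$ that contain one of its atoms with height in $[z-10\sigma,z]$. Summed over all scales, their number is $O(N^{2/3}\Lambda)$.

### A.3. Summaries of Partial Placements

Place atoms on the grid in order of nondecreasing height, and let $z$ be the current height. A half-open dyadic cube of side $\sigma\ge h$ is *admissible* if $\sigma=h$, or if it lies at least $4\sigma$ below $z$. Each placed atom lies in a unique maximal admissible cube. Its height is at least $z-10\sigma$, because the parent cube is not admissible.

The *summary* of a partial placement consists of:

1. the height $z$;
2. the placed atoms that have an unplaced atom within two bonds, with their positions and the indices of those unplaced atoms;
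3. the occupied maximal admissible cubes, with the sums of all monomials in $x_i/h$ of degree at most $p$, taken over the atoms of each type in each cube.

The summary determines the set of placed atoms and the legal ways to add one more. It also determines the summary after that addition, since maximal cubes only merge as $z$ rises.

Let a maximal cube have side $\sigma>h$ and center $x_0$. Let $x$ lie in the cube, and let $y$ have height at least $z$. Then $|x-x_0|\le|y-x_0|/4$. The quadratic $|x_0+\zeta(x-x_0)-y|^2$ in $\zeta$ therefore has no complex root with $|\zeta|<4$. Its powers $-3$ and $-6$ are analytic and $O(h^{-12})$ on $|\zeta|\le2$. By Cauchy's estimate, the pair potential is within $O(2^{-p}h^{-12})$ of its Taylor polynomial of degree $p$ in $x$.

Atoms in cubes of side $h$ are recorded exactly. So for a suitable $p=O(\Lambda)$, two placements with equal summaries give the next atom interaction energies that differ by at most $\epsilon/(4N)$.

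Each cube requires $O(p^3)$ integers of $O(p\Lambda)$ bits. The atoms in item 2 lie within height 3 of $z$. By A.2, every initial placement of the reference chain has a summary of $O(N^{2/3}\Lambda^6)$ bits.

### A.4. The Sweep

At stage $i$, keep one placement of $i$ atoms for each summary within this length bound, namely the one of least energy generated so far. Extend each kept placement in all legal ways. The energies are rational numbers of polynomial length and are compared exactly.

By induction, stage $i$ contains a placement that has the same summary as the first $i$ reference atoms in height order, and whose energy exceeds theirs by at most $i\epsilon/(4N)$. The least energy at stage $N$ is thus at most $U^*+\epsilon/2$. By A.1, it is at least $U^*-\epsilon/4$. Subtracting $U-V$ gives the required approximation, in time $\exp(O(N^{2/3}\Lambda^6))$. $\square$
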